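# NECESSARY AND SUFFICIENT BANDWIDTH CONDITIONS FOR A CLASS OF SMOOTH LINEAR REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Consider an i.i.d. sample from a linear model $Y=X^t\beta_0+\varepsilon$ of fixed dimension, with a centered error independent of $X$. Estimate $\beta_0$ by fitting a linear function to a delta-sequence regression estimate whose bandwidth is $h_n\to0$ and whose weights obey a second-moment tail bound. These estimators are shown to be strongly consistent for every nondegenerate law $P$ of $X$ and every integrable error. If $X$ and $\varepsilon$ have finite variances and $\beta_0\ne0$, then all nonrandom symmetric smoothers yield the normal limit of least squares if and only if $\sqrt n\,h_n\omega(h_n)\to0$, where $\omega$ is the total variation modulus of continuity of $xP(dx)$. If the data may select the smoother from $N_n$ candidates, the exact additional condition is $h_n^2\min(n,\log N_n)\to0$. For nonrandom smoothers an exact criterion is also obtained with no moment assumption on $X$. The theorem of Cristóbal Cristóbal, Faraldo Roca and González Manteiga required a density with bounded support, higher moments and, for normality, $nh_n^2\to0$.

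*AMS subject classifications.* Primary 62J05, 62G05; secondary 62F12.

*Key words and phrases.* Linear regression, presmoothing, delta sequences, modulus of continuity, heavy-tailed design.

## 1. Introduction and statement of the results

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$, where $X$ is a column vector in $R^p$, $Y=X^t\beta_0+\varepsilon$, and $\varepsilon$ is independent of $X$ with $E\varepsilon=0$. Throughout, $p$ is fixed and the law $P$ of $X$ is *nondegenerate*, that is, not concentrated on a proper linear subspace. This is just the condition for $\beta_0$ to be identifiable. Write $S_n=\sum_{i\le n}X_iX_i^t$, and let $\beta_n^*$ be the least-squares estimator.

A weight function $\delta_n(x,u)\ge0$ gives the density and regression estimates

$$\hat f_n(x)=\frac1n\sum_{i=1}^n\delta_n(x,X_i),\qquad \hat\alpha_n(x)=\frac{\sum_{i}Y_i\delta_n(x,X_i)}{\sum_{i}\delta_n(x,X_i)}.$$

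The *smooth regression estimator* of Cristóbal Cristóbal, Faraldo Roca and González Manteiga (1987) minimizes

$$\int(\hat\alpha_n(x)-x^t\beta)^2\hat f_n(x)\,dx, \tag{1.1}$$

and is therefore

$$\hat\beta_n=\tilde S_n^{-1}\sum_{i=1}^nY_i\int x\,\delta_n(x,X_i)\,dx,\qquad \tilde S_n=\sum_{i=1}^n\int xx^t\delta_n(x,X_i)\,dx. \tag{1.2}$$

For weights of variable sign we take (1.2) as the definition.

Their main result (their Theorem 1.4) extends work of Faraldo Roca and González Manteiga (1987) for $p=1$. It concerns symmetric weights of size $O(h_n^{-p})$ and range $O(h_n)$, where $h_n$ is their $1/m$, and it assumes that $X$ has a density with bounded support. It gives strong consistency when $EY^4<\infty$. When $E|Y|^{2+\gamma}<\infty$ for some $\gamma>0$ and $nh_n^2\to0$, it gives

$$\sqrt n(\hat\beta_n-\beta_0)\to N_p(0,\sigma^2\Sigma^{-1})\quad\text{in law},\qquad \sigma^2=E\varepsilon^2,\quad\Sigma=E[XX^t]. \tag{1.3}$$

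They also showed that convolution kernels produce ridge estimators. For these, the familiar condition that the ridge factor be $o(\sqrt n)$ [see Knight and Fu (2000)] gives (1.3) as soon as $nh_n^4\to0$.

Later work has mainly treated particular smoothers. Stute and González Manteiga (1990) used nearest neighbors. Janssen, Swanepoel and Veraverbeke (2001) compared mean-squared errors under local linear and boundary-kernel presmoothing. Related procedures are studied by Akritas (1996), Aerts, Hens and Simonoff (2010) and Tian et al. (2026). The estimator (1.2) also occurs in machine learning as vicinal risk minimization or data augmentation [Chapelle et al. (2001), Lin et al. (2024)]. In that setting Morisset, Durmus and Hardy (2026) allow general biased perturbations. They study prediction risk in high dimension, with concentrated covariates and a Lipschitz assumption that excludes histograms.

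To our knowledge, the bandwidths for which (1.3) holds throughout the class have not been determined. We determine them for each design law, and we also remove the support and higher moment assumptions.

Let $h_n>0$ be nonrandom, with $h_n\to0$. A sequence of measurable functions $\delta_n$ is called *admissible* if, for all $n$, $x$ and $u$:

(i) $\int\delta_n(x,u)\,dx=1$;

(ii) $\int_{|x-u|>th_n}|\delta_n(x,u)|\,dx\le\rho(t)$ for all $t\ge0$, where $\rho$ is a fixed finite nonincreasing function with $\int_0^\infty t\rho(t)\,dt<\infty$;

(iii) $\delta_n(x,u)=\delta_n(u,x)$.

It is called *standard* if, in addition, $0\le\delta_n\le Lh_n^{-p}$ for a constant $L$ and $\delta_n(x,u)=0$ for $|x-u|>h_n$. Our positive results cover all admissible sequences. Our counterexamples to the bandwidth conditions are standard, so they belong to the class considered in 1987.

A *convolution kernel* $h_n^{-p}K((x-u)/h_n)$ is admissible whenever $K$ is even, $\int K=1$ and $\int(1+|z|^2)|K(z)|\,dz<\infty$. A *histogram* has $\delta_n(x,u)=1/\mathrm{vol}(A)$ when $x$ and $u$ lie in the same cell $A$ of a countable Borel partition, and $\delta_n(x,u)=0$ otherwise.

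We say that $\delta_n$ is *chosen from $N_n$ candidates* if it is selected, by any measurable function of the sample, from a list of $N_n$ nonrandom functions that satisfy (i)–(iii) with the same $h_n$ and $\rho$. A nonrandom smoother corresponds to $N_n=1$.

For a finite signed measure $\nu$ on $R^p$, let $\|\nu\|$ be its total variation, let $\tau_z\nu(A)=\nu(A+z)$, and put

$$\omega(\nu,h)=\sup_{|z|\le h}\|\tau_z\nu-\nu\|.$$

When $E|X|<\infty$, let $\omega(h)=\max_j\omega(x_jP(dx),h)$. If $X$ has a density $f$, this is the $L^1$ modulus of continuity of $xf(x)$. Define

$$\lambda_n=\sqrt n\,h_n\,\omega(h_n)+h_n\sqrt{\min(n,\log N_n)}. \tag{1.4}$$

**THEOREM 1.5.** (a) *Let $P$ be any nondegenerate law, and let $E|\varepsilon|^r<\infty$ for some $1\le r<2$. Let $\delta_n$ satisfy* (i) *and* (ii)*; it may depend on the sample in any measurable way. Then almost surely $\tilde S_n$ is eventually positive definite and*

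$$|\hat\beta_n-\beta_0|=O(h_n)+o(n^{1/r-1}).$$

*In particular, $\hat\beta_n\to\beta_0$ a.s. for every integrable centered error.*

(b) *Let $E|X|^2<\infty$ and $0<\sigma^2<\infty$, and let $\delta_n$ be chosen from $N_n$ candidates. Then*

$$\sqrt n\,|\hat\beta_n-\beta_n^*|=O\big(\lambda_n+h_n\sqrt{\log n}\big)\quad\text{a.s.}$$

*If $\lambda_n\to0$, then $\sqrt n(\hat\beta_n-\beta_n^*)\to0$ a.s. and* (1.3) *holds.*

(c) *Under the moment assumptions of* (b)*, suppose that $\beta_0\neq0$ and $\lambda_n\not\to0$. Then* (1.3) *fails for some $\delta_n$ chosen from $N_n$ standard candidates. If $\sqrt n\,h_n\omega(h_n)\not\to0$, it already fails for a nonrandom standard sequence of histograms or of convolution kernels.*

The first moment in (a) cannot be dropped. If $E|X|^2<\infty$ and a convolution kernel gives a strongly consistent estimator, then (1.2) implies $n^{-1}\sum X_i\varepsilon_i\to0$ a.s., which forces $E|\varepsilon|<\infty$. Part (a) is proved by comparison with least squares, whose consistency under low moments was studied for fixed designs by Chen, Zhu and Fang (1996) and Jin and Chen (1999).

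Parts (b) and (c) rest on a two-sided estimate. Integrate the mean displacement of a symmetric smoother of bandwidth $h$ against a measure $\nu$. The largest possible value is of exact order $h\,\omega(\nu,h)$, and a histogram attains this order.

Call $(h_n)$ *safe* for $P$ if (1.3) holds for every nonrandom admissible sequence with these bandwidths.

**COROLLARY 1.6.** *Let $E|X|^2<\infty$, $0<\sigma^2<\infty$ and $\beta_0\ne0$. Then $(h_n)$ is safe if and only if $\sqrt n\,h_n\omega(h_n)\to0$. Moreover:*

(a) *If $X$ has a density, $nh_n^2=O(1)$ is sufficient. If $nh_n^2$ is unbounded, there is a continuous positive density on $[0,1]^p$ for which* (1.3) *fails for the histogram on the cubic grid of side $h_n/\sqrt p$.*

(b) *If $\omega(h)=O(h^s)$ with $0<s\le1$, then $nh_n^{2+2s}\to0$ is sufficient.*

(c) *The condition $nh_n^4\to0$ is always necessary. Every sequence satisfying it is safe if and only if $\omega(h)=O(h)$.*

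(d) *If the restriction of $P$ to $R^p\setminus\{0\}$ is not absolutely continuous, then $(h_n)$ is safe if and only if $nh_n^2\to0$.*

Part (b) applies to densities on a cube that are Hölder of order $s$. For a density, the condition $\omega(h)=O(h)$ in (c) says that the functions $x_jf(x)$ have bounded variation. Among designs with a density, these are exactly the ones for which the ridge threshold is valid for the whole class. The earlier condition $nh_n^2\to0$ can be weakened for every density.

When $E|X|^2=\infty$, the natural normalization is $S_n^{1/2}$, which may grow at different rates in different directions. An exact criterion still exists. Let $\psi(t)=\max(-1,\min(t,1))$, and define

$$\nu_\theta(dx)=\psi(x^t\theta)P(dx),\qquad q(\theta)=E\,\psi(X^t\theta)^2,\qquad W(t,h)=\sup_{q(\theta)\le t}\omega(\nu_\theta,h).$$

These quantities are finite for every $P$. For positive numbers $a_n$, consider the condition

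$$nh_nW(K/n,h_n)=o(a_n)\quad\text{for every }K>0. \tag{1.7}$$

Let $H_{ni}=X_i^tS_n^{-1}X_i$ denote the leverages.

**THEOREM 1.8.** *Let $P$ be any nondegenerate law and let $\beta_0\ne0$.*

(a) *Let $\sigma^2<\infty$ and $h_n=o(a_n)$. Then*

$$S_n^{1/2}(\hat\beta_n-\beta_n^*)=o_P(a_n)$$

*for every nonrandom admissible sequence if and only if* (1.7) *holds. The same is true with "standard" in place of "admissible."*

(b) *The convergence in law*

$$S_n^{1/2}(\hat\beta_n-\beta_0)\to N_p(0,\sigma^2I)$$

*holds for every nonrandom admissible sequence and every centered error law with $0<\sigma^2<\infty$ if and only if* (1.7) *holds with $a_n=1$ and $\max_iH_{ni}\to0$ in probability.*

The leverage condition is the classical one for least squares itself [Huber (1973)], so (1.7) is exactly what smoothing adds.

As an example, let $p=1$ and let $f$ be Student's density with $\alpha<2$ degrees of freedom. For small $\theta$ we have $q(\theta)\asymp|\theta|^\alpha$ and $\omega(\nu_\theta,h)\asymp|\theta|h$. The upper bound on the modulus holds because $\psi(\theta x)f(x)$ has variation at most $|\theta|\int(f+|xf'|)$, and the lower bound is step (II) below. Thus (1.7) with $a_n=1$ becomes $n^{1-1/\alpha}h_n^2\to0$. For a Cauchy design, every $h_n\to0$ qualifies.

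These criteria concern the whole class, and an individual smoother may tolerate larger bandwidths. Under finite variances, the exact condition for a single nonrandom sequence is (2.5) below.

## 2. Proofs

We write $h=h_n$ and suppose that $h\le1$. The letters $c,C$ denote positive constants that do not depend on $n$. Quantities involving the inverse of a singular matrix are set equal to zero.

Fix $R$ such that $E[XX^tI(|X|\le R)]$ is positive definite. By the strong law, almost surely $S_n\ge cnI$ for all large $n$.

For a smoother $\delta=\delta_n$, put

$$b(u)=\int(x-u)\delta(x,u)\,dx,\qquad V(u)=\int(x-u)(x-u)^t\delta(x,u)\,dx,$$

$$\gamma(u)=u\,b(u)^t\beta_0+V(u)\beta_0 .$$

By (ii), $|b|\le Ch$ and $\|V\|\le Ch^2$ everywhere. By (i),

$$\tilde S_n-S_n=\sum_i\{X_ib(X_i)^t+b(X_i)X_i^t+V(X_i)\}.$$

Since $\sum_i|S_n^{-1/2}X_i|^2=p$, we have $\sum_i|S_n^{-1/2}X_i|\le\sqrt{np}$. Hence

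$$D_n=S_n^{-1/2}(\tilde S_n-S_n)S_n^{-1/2}=O(h)\quad\text{a.s.},$$

and $\tilde S_n$ is eventually positive definite. Define

$$Z_n=S_n^{-1/2}\sum_iX_i\varepsilon_i,\qquad U_n=S_n^{-1/2}\sum_ib(X_i)\varepsilon_i,\qquad T_n=S_n^{-1/2}\sum_i\gamma(X_i).$$

Substituting the model in (1.2), and using $Z_n=S_n^{1/2}(\beta_n^*-\beta_0)$, we obtain for all large $n$

$$(I+D_n)S_n^{1/2}(\hat\beta_n-\beta_0)=Z_n+U_n-T_n, \tag{2.1}$$

$$(I+D_n)S_n^{1/2}(\hat\beta_n-\beta_n^*)=U_n-T_n-D_nZ_n. \tag{2.2}$$

**Proof of Theorem 1.5(a).** The preceding bounds and the strong law for $|\varepsilon_i|$ give $|U_n|+|T_n|=O(\sqrt n\,h)$ a.s. By (2.1), it suffices to prove that $|Z_n|=o(n^{1/r-1/2})$ a.s. We combine truncation with a quadratic-form recursion of the kind used by Lai and Wei (1982).

For $M=2^k$, let $\mu_M$ and $v_M$ be the mean and variance of $\varepsilon I(|\varepsilon|\le M^{1/r})$. For $M\le n\le2M$, put

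$$\eta_i=\varepsilon_iI(|\varepsilon_i|\le M^{1/r})-\mu_M,\qquad J_n=\sum_{i\le n}X_i\eta_i,\qquad G_n=J_n^tS_n^{-1}J_n.$$

Condition on all the $X_i$, and suppose that $S_M$ is invertible. Then $EG_M=pv_M$, and for $n>M$,

$$E[G_n\mid\eta_1,\dots,\eta_{n-1}]=J_{n-1}^tS_n^{-1}J_{n-1}+v_MH_{nn}\le G_{n-1}+v_MH_{nn}.$$

Thus $G_n+v_M\sum_{n<j\le2M}H_{jj}$ is a nonnegative supermartingale. Unconditionally, $EH_{jj}\le p/j$ by exchangeability. The maximal inequality therefore gives, for $t>0$,

$$\Pr\Big(S_M\text{ is invertible},\ \max_{M\le n\le2M}G_n>tM^{2/r-1}\Big)\le\frac{2p\,v_M}{tM^{2/r-1}}.$$

These bounds are summable over $k$, because $r<2$ and

$$\sum_kv_MM^{1-2/r}\le E\Big[\varepsilon^2\sum_{k:\,M\ge|\varepsilon|^r}M^{1-2/r}\Big]\le CE|\varepsilon|^r.$$

Also $\sum_k2M\Pr(|\varepsilon|^r>M)<\infty$. So almost surely, for large $k$, none of $\varepsilon_1,\dots,\varepsilon_{2M}$ is truncated. Finally, $E\varepsilon=0$ gives

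$$|\mu_M|\le M^{1/r-1}E[|\varepsilon|^rI(|\varepsilon|^r>M)]=o(M^{1/r-1}).$$

Consequently $|Z_n|\le G_n^{1/2}+|\mu_M|\sqrt{np}=o(n^{1/r-1/2})$ a.s. $\square$

**Proof of Theorem 1.5(b).** We first establish two deterministic bounds. We shall use the relations $\omega(\nu,kh)\le k\,\omega(\nu,h)$ for integers $k\ge1$, and

$$\|\nu-\nu*\varphi_s\|\le\omega(\nu,s), \tag{2.3}$$

where $\varphi_s$ is the uniform density on the closed ball $B_s$ of radius $s$ about the origin.

(I) *Under* (ii) *and* (iii)*, every finite signed measure $\nu$ satisfies*

$$\Big|\int b\,d\nu\Big|\le Ch\,\omega(\nu,h),$$

*where $C$ depends only on $p$ and $\rho$.*

First let $k(x,u)$ be a symmetric function that vanishes for $|x-u|>s$ and satisfies $\int|k(x,u)|\,dx\le m$ for all $u$. Put $b_k(u)=\int(x-u)k(x,u)\,dx$, so that $|b_k|\le ms$. Let $g_1=\nu*\varphi_s$ and $g=g_1*\varphi_s$. By (2.3), replacing $\nu$ by $g(u)\,du$ changes $\int b_k\,d\nu$ by at most $2ms\,\omega(\nu,s)$.

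For $|x-u|\le s$,

$$|g(x)-g(u)|\le\Gamma(u):=\frac1{\mathrm{vol}(B_s)^2}\int_{B_{2s}}\int_{B_s}|g_1(u+y)-g_1(u+y')|\,dy'\,dy,$$

and $\int\Gamma\le2^p\omega(\nu,3s)\le3\cdot2^p\omega(\nu,s)$. By the symmetry of $k$,

$$\Big|\int b_kg\Big|=\frac12\Big|\iint(x-u)k(x,u)\{g(u)-g(x)\}\,dx\,du\Big|\le\frac{ms}2\int\Gamma.$$

Hence $|\int b_k\,d\nu|\le Cms\,\omega(\nu,s)$.

Now split $\delta$ into its restrictions to $\{|x-u|\le h\}$ and to the shells $\{2^{j-1}h<|x-u|\le2^jh\}$, $j\ge1$. Each piece is symmetric, so

$$\Big|\int b\,d\nu\Big|\le Ch\,\omega(\nu,h)\Big\{\rho(0)+\sum_{j\ge1}4^j\rho(2^{j-1})\Big\}.$$

The series converges by (ii). This proves (I).

(II) *Let $\nu(dx)=g(x)P(dx)$ be finite, where $|g(x)|\le|x^t\theta|$ everywhere, with equality on $B_R$. Then $\omega(\nu,h)\ge c|\theta|h$ for $h\le1$, where $c$ depends only on $P$. In particular, $\omega(h)\ge ch$.*

By the choice of $R$, $|\nu|(B_R)\ge c_1|\theta|$ for some $c_1>0$. For a fixed unit vector $v$, the balls $B_R+3kRv$, $k\ge1$, are disjoint. Their probabilities are therefore summable, and $\liminf_kkP(B_R+3kRv)=0$. So we can fix $z$ with $(R+|z|)P(B_R+z)\le c_1/2$. Then $|\nu|(B_R+z)\le c_1|\theta|/2$, and

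$$c_1|\theta|/2\le\|\tau_z\nu-\nu\|\le(|z|+1)h^{-1}\omega(\nu,h).$$

This proves (II).

Let $b_k,\gamma_k$ now correspond to the $k$th candidate. Applying (I) to the measures $x_jP(dx)$, and then (II), gives

$$\max_k|E\gamma_k(X)|\le Ch\,\omega(h)+Ch^2\le Ch\,\omega(h).$$

The vectors $\xi_{ik}=b_k(X_i)\varepsilon_i-\gamma_k(X_i)+E\gamma_k(X)$ are centered. They satisfy $|\xi_{ik}|\le C_1hF_i$, where $F_i=1+|X_i|+|\varepsilon_i|$ is square integrable.

We bound their sums by the self-normalization argument of Bercu and Touati (2008). Since $e^{x-x^2/2}\le1+x+x^2/2$, any coordinate $\xi_i$ of $\xi_{ik}$ satisfies

$$E\exp\{t\xi_i-t^2(\xi_i^2+E\xi_i^2)/2\}\le1\quad\text{for all real }t.$$

On the event $\Omega_n=\{\sum_{i\le n}F_i^2\le2nEF_1^2\}$ we have $\sum_i(\xi_i^2+E\xi_i^2)\le v:=3C_1^2nh^2EF_1^2$. Independence and Markov's inequality, with $t=\pm y/v$, give

$$\Pr\Big(\Omega_n,\ \Big|\sum_i\xi_i\Big|>y\Big)\le2e^{-y^2/(2v)}.$$

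Take $y^2=4v\log(nN_n)$, and sum over coordinates, candidates and $n$. The sum is finite, and almost surely $\Omega_n$ occurs for all large $n$. Together with the trivial bound $C_1h\sum F_i=O(nh)$, this yields

$$\max_k\Big|\sum_i\xi_{ik}\Big|=O\Big(h\sqrt{n\min\{n,\log(nN_n)\}}\Big)\quad\text{a.s.}$$

Therefore $U_n-T_n=O(\lambda_n+h\sqrt{\log n})$ a.s., whatever the selection rule. The law of the iterated logarithm gives $D_nZ_n=O(h\sqrt{\log\log n})$ a.s. The asserted bound now follows from (2.2).

If $\lambda_n\to0$, then $nh^4\to0$ by (II), so $h\sqrt{\log n}\to0$. Hence $\sqrt n(\hat\beta_n-\beta_n^*)\to0$ a.s., and (1.3) follows from the central limit theorem for $\beta_n^*$. $\square$

**Proof of Theorem 1.5(c).** Put $e=\beta_0/|\beta_0|$. We use Lyapunov's convexity theorem in the following form, due to Dvoretzky, Wald and Wolfowitz (1951). If $f_1,\dots,f_k$ are Lebesgue integrable on a cube $Q$, and $w_1,\dots,w_m$ are nonnegative measurable functions with sum 1, then $Q$ has a Borel partition $A_1,\dots,A_m$ with $\int_{A_l}f_j=\int_Qw_lf_j$ for all $j$ and $l$.

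(III) *For each finite signed measure $\nu$ and each $h>0$ there is a histogram, with cells of diameter at most $h$ and volume at least $\frac12(h/\sqrt p)^p$, such that*

$$\Big|\int e^tb\,d\nu\Big|\ge ch\,\omega(\nu,h),$$

*where $c$ depends only on $p$.*

We begin by comparing the modulus with piecewise constant approximation, a standard idea in approximation theory [see Brudnyi (1971)]. Let $l=h/\sqrt p$. For $y\in[0,l)^p$, consider the grid of half-open cubes of side $l$ with a vertex at $y$. Let $\bar\nu_y$ spread the mass $\nu(Q)$ uniformly over each cube $Q$.

For $|z|\le l/2$, let $A_y$ be the set of $x$ such that $x$ and $x+z$ lie in the same cube. The measures $\tau_z\bar\nu_y$ and $\bar\nu_y$ agree on $A_y$, so

$$|\tau_z\nu-\nu|(A_y)\le2\|\nu-\bar\nu_y\|.$$

Each $x$ belongs to $A_y$ for at least a fraction $2^{-p}$ of the shifts $y$. Averaging over $y$ gives $\omega(\nu,l/2)\le2^{p+1}\sup_y\|\nu-\bar\nu_y\|$. We can thus fix a grid for which

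$$\sum_Qd_Q\ge c\,\omega(\nu,h),\qquad d_Q=|\nu-\bar\nu_y|(Q).$$

Fix a cube $Q$, with center $x_Q$. For Borel functions $\phi:Q\to[-1,1]$ with $\int_Q\phi\,dx=0$, put

$$L_1(\phi)=\int_Q\phi\,d\nu,\qquad L_2(\phi)=l^{-p}\int_Qe^tx\,\phi(x)\,dx.$$

Let $\chi=\pm1$ be the sign in a Hahn decomposition of $\nu-\bar\nu_y$, and let $\bar\chi$ be its Lebesgue average over $Q$. The functions

$$\phi_1=(\chi-\bar\chi)/2,\qquad\phi_2(x)=e^t(x-x_Q)/h$$

are of the required kind, and $L_1(\phi_1)=d_Q/2$, $L_2(\phi_2)=h/(12p)$.

Consider an affine function on $[0,1]$ with maximum modulus $M$. If its modulus is below $M/8$ somewhere, its slope exceeds $7M/8$ in modulus, so the set where this happens has length at most $2/7$. Apply this to $L_1$ and $L_2$ along the segment from $\phi_1$ to $\phi_2$. Since $2/7+2/7<1$, some $\phi$ on the segment satisfies

$$|L_1(\phi)|\ge d_Q/16,\qquad|L_2(\phi)|\ge h/(96p).$$

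We may take $\phi$ to have values $\pm1$. Indeed, Lyapunov's theorem with weights $(1\pm\phi)/2$ gives such a function with the same integrals against $1$, $e^tx$ and the density of the absolutely continuous part of $\nu$. Redefine it on a Lebesgue null set carrying the singular part of $\nu$, so that this part contributes its full variation on $Q$, with the same sign as the absolutely continuous contribution. Then $|L_1|$ does not decrease, while $L_2$ and $\int_Q\phi\,dx$ are unchanged.

The histogram on the grid equals $l^{-p}$ on $Q\times Q$. Splitting $Q$ into the two cells $\{\phi=1\}$ and $\{\phi=-1\}$, which have equal volume, replaces this value by

$$l^{-p}\{1+\phi(x)\phi(u)\}.$$

This adds $\phi(u)L_2(\phi)$ to $e^tb(u)$ on $Q$, and so adds $L_1(\phi)L_2(\phi)$ to $\int e^tb\,d\nu$. Form one histogram by splitting the cubes where this product is positive, and another by splitting those where it is negative. Their values of $\int e^tb\,d\nu$ differ by $\sum_Q|L_1L_2|\ge ch\,\omega(\nu,h)$. One of the two therefore satisfies (III).

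(IV) *Let $P$ be any nondegenerate law and $\sigma^2<\infty$, and let $\delta_n$ depend on the sample only through the $X_i$. Then $U_n=O_P(h)$ and $Z_n=O_P(1)$. If also $\max_iH_{ni}\to0$ in probability, then $S_n^{1/2}(\hat\beta_n-\beta_0)\to N_p(0,\sigma^2I)$ in law if and only if $T_n\to0$ in probability.*

The first assertion follows by computing second moments given the $X_i$. By (2.1), the convergence in question is then equivalent to that of $Z_n-T_n$ to the same limit. For $s\in R^p$, the variable $s^tZ_n$ is a weighted sum of the $\varepsilon_i$. Its squared weights add up to $|s|^2$ and are at most $|s|^2\max_iH_{ni}$. By Lindeberg's theorem,

$$E[\exp(is^tZ_n)\mid X_1,\dots,X_n]\to\exp(-\sigma^2|s|^2/2)\quad\text{in probability}.$$

Since $T_n$ is a function of the $X_i$,

$$E\exp\{is^t(Z_n-T_n)\}=\exp(-\sigma^2|s|^2/2)\,E\exp(-is^tT_n)+o(1).$$

This proves (IV).

In the present theorem $E|X|^2<\infty$, so $S_n/n\to\Sigma$ and $\max_iH_{ni}\to0$ a.s. For smoothers depending only on the $X_i$, (1.3) is therefore equivalent to

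$$n^{-1/2}\sum_i\gamma(X_i)\to0\quad\text{in probability}. \tag{2.4}$$

For nonrandom smoothers $E|\gamma(X)|^2=O(h^2)$, so (2.4) is equivalent to

$$\sqrt n\,E\gamma(X)\to0. \tag{2.5}$$

(V) *The case $\sqrt n\,h\,\omega(h)\not\to0$.*

If $\sqrt n\,h^2\not\to0$, take $\delta(x,u)=\varphi_h(x-u)$. Then $\gamma\equiv h^2\beta_0/(p+2)$ and (2.5) fails. If $\sqrt n\,h^2\to0$, apply (III) to a measure $x_jP(dx)$ that attains the maximum defining $\omega(h)$. The resulting histogram has $|E\gamma(X)|\ge ch\,\omega(h)-Ch^2$, and (2.5) fails again.

(VI) *The case $\sqrt n\,h\,\omega(h)\to0$.*

Here $\sqrt n\,h^2\to0$ by (II). Since $\lambda_n\not\to0$, we have $h^2\min(n,\log N_n)\ge c$ along a subsequence. We work along this subsequence and use any standard smoother for the other $n$. For large $n$, the integer $m=\lfloor\min(n,\log N_n)\rfloor$ satisfies

$$m\le n,\qquad2^m\le N_n,\qquad mh^2\ge c.$$

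Since $nh^2\ge c$, we have $\omega(h)\to0$. By (2.3), $x_1P(dx)$ is absolutely continuous, so the restriction of $P$ to $\{x_1\ne0\}$ has a density $f$. Fix $\eta>0$ such that $\pi=P\{|x_1|>\eta\}>0$.

Take a grid of side $l=h/\sqrt p$. By Lyapunov's theorem, divide each cube $Q$ into $2m$ sets $Q_j^\pm$, $j\le m$, that share equally the integral of each of the functions

$$1,\qquad e^tx,\qquad x_1f(x),\qquad f(x)I(|x_1|>\eta).$$

Let $\chi_j$ equal $\pm1$ on the sets $Q_j^\pm$ and $0$ elsewhere. For $s\in\{-1,1\}^m$ and $x,u\in Q$, put

$$\phi_s(x)=\frac{e^t(x-x_Q)}h+\frac12\sum_js_j\chi_j(x),\qquad\delta_s(x,u)=l^{-p}\{1+\phi_s(x)\phi_s(u)\},$$

and let $\delta_s(x,u)=0$ when $x$ and $u$ lie in different cubes. We have $|\phi_s|\le1$, $\int_Q\phi_s=0$ and $L_2(\phi_s)=h/(12p)$. Hence the $\delta_s$ are $2^m$ standard candidates, which we repeat as needed to fill the list, and

$$e^t(b_s-b_{-s})=\frac h{12p}\sum_js_j\chi_j.$$

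Let $X_{i1}$ be the first coordinate of $X_i$, and put $\zeta_j=\sum_iX_{i1}\chi_j(X_i)$. Take $s_j$ to be the sign of $\zeta_j$, and compare the first coordinates of $\sum_i\gamma_s(X_i)$ and $\sum_i\gamma_{-s}(X_i)$. This gives

$$\max_s\Big|\sum_i\gamma_s(X_i)\Big|\ge ch\sum_j|\zeta_j|-Cnh^2. \tag{2.6}$$

The summands of $\zeta_j$ are independent and centered. By the Marcinkiewicz–Zygmund inequality,

$$E|\zeta_j|\ge cE\Big(\sum_iX_{i1}^2\chi_j(X_i)^2\Big)^{1/2}\ge c\eta\,E\sqrt B,$$

where $B$ is binomial with parameters $n$ and $\pi/m$. Since $EB\ge\pi$, Hölder's inequality gives

$$E\sqrt B\ge(EB)^{3/2}(EB^2)^{-1/2}\ge c\sqrt{n/m}.$$

Thus $E\sum_j|\zeta_j|\ge c\sqrt{mn}$. On the other hand, $E(\sum_j|\zeta_j|)^2\le m\sum_jE\zeta_j^2\le mnE|X|^2$. By the Paley–Zygmund inequality, $\sum_j|\zeta_j|\ge c\sqrt{mn}$ with probability bounded away from zero.

Select the first candidate that attains the maximum in (2.6). This rule depends only on the $X_i$. Since $mh^2\ge c$ and $\sqrt n\,h^2\to0$, it violates (2.4). $\square$

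**Proof of Corollary 1.6.** The criterion is Theorem 1.5 with $N_n=1$, and (b) follows at once.

(a) For a density, $\omega(h)\to0$ by the continuity of translation in $L^1$. This gives the first assertion.

For the cubic histogram, $b(u)=x_Q-u$ on $Q$. The first coordinate of $\gamma$ is therefore $g_n(u)=u_1(x_Q-u)^t\beta_0+O(h^2)$. Integrating over the cubes contained in $[1/2,1]^p$ shows that $\int_{[0,1]^p}|g_n|\ge ch$ for large $n$. If $nh^2$ is unbounded, the functionals $f\mapsto\sqrt n\int fg_n$ on $C([0,1]^p)$ have unbounded norms. By the Banach–Steinhaus theorem, their values are unbounded at some $f$. Writing $f$ as a difference of two strictly positive continuous functions and normalizing, we may take $f$ to be a positive density. For this density (2.5) fails.

(c) Necessity follows from (II), and sufficiency when $\omega(h)=O(h)$ follows from (b). Suppose that $\omega(h)/h$ is unbounded near zero. Subadditivity gives $\omega(h)/h\ge\omega(t)/(2t)$ for $h\le t$. Hence $g(t)=\inf_{h\le t}\omega(h)/h\to\infty$ as $t\to0$. The sequence $h_n=n^{-1/4}g(n^{-1/4})^{-1/2}$ satisfies $nh_n^4\to0$, but $\sqrt n\,h_n\omega(h_n)\ge1$ for large $n$.

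(d) Some $x_jP(dx)$ has a nonzero singular part, whose norm is a lower bound for $\omega(h)$ by (2.3). Also $\omega(h)\le2E|X|$. The criterion thus reduces to $\sqrt n\,h\to0$. $\square$

**Proof of Theorem 1.8.** (a) By (2.2), the first assertion of (IV) and $h=o(a_n)$, the stated property of $\hat\beta_n$ is equivalent to $T_n=o_P(a_n)$. Put $w=b^t\beta_0$, so that $|w|\le Ch$, and let $\mathcal E_n=\{\theta:\theta^tS_n\theta\le1\}$. When $S_n$ is invertible,

$$|T_n|=\sup_{\theta\in\mathcal E_n}\Big|\sum_i(X_i^t\theta)w(X_i)+\sum_i\theta^tV(X_i)\beta_0\Big|. \tag{2.7}$$

For fixed $K$, let $\Theta=\{\theta:q(\theta)\le K/n\}$. The function $q$ is continuous and nondecreasing along rays from the origin, and $q(\theta)\ge c|\theta|^2$ for $|\theta|\le1/R$. For large $n$, therefore, $\Theta$ is a compact neighborhood of the origin contained in $B_{1/R}$, and (II) applies to $\nu_\theta$ for all $\theta\in\Theta$.

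*Sufficiency.* We first show that the random ellipsoid $\mathcal E_n$ lies in $\Theta$ with high probability. We use the exchangeability of leverages, as in Mourtada (2022). If $S_n$ is invertible and $\theta\in\mathcal E_n$, then

$$\psi(x^t\theta)^2\le\min(1,x^tS_n^{-1}x)\le\frac{2x^tS_n^{-1}x}{1+x^tS_n^{-1}x}=2x^t(S_n+xx^t)^{-1}x.$$

Hence $\sup_{\mathcal E_n}q\le2E[H_{n+1,n+1}\mid X_1,\dots,X_n]$, and the right side has mean at most $2p/(n+1)$. By Markov's inequality,

$$\limsup_n\Pr(\mathcal E_n\not\subset\Theta)\le2p/K. \tag{2.8}$$

Next, as in the construction of an Auerbach basis, choose $\theta_1,\dots,\theta_p\in\Theta$ to maximize $|\det(\theta_1,\dots,\theta_p)|$. By Cramer's rule, every $\theta\in\Theta$ is a linear combination of the $\theta_j$ with coefficients in $[-1,1]$. Let

$$A=\Big\{x:\sum_j|x^t\theta_j|\le1\Big\},\qquad g_j(x)=(x^t\theta_j)w(x)I_A(x).$$

Then

$$P(A^c)\le p^2\sum_jq(\theta_j)\le p^3K/n,\qquad Eg_j(X)^2\le Ch^2K/n.$$

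For $\theta\in\Theta\cap\mathcal E_n$ we have $\psi(x^t\theta)=x^t\theta$ on $A$, and $|X_i^t\theta|\le1$ for all $i$. Separating $A$ from its complement gives

$$\Big|\sum_i(X_i^t\theta)w(X_i)-n\int w\,d\nu_\theta\Big|\le Ch\,\#\{i:X_i\notin A\}+Chn P(A^c)+\sum_j\Big|\sum_i\{g_j(X_i)-Eg_j(X)\}\Big|.$$

The right side does not depend on $\theta$, and it is $O_P(h)$ for fixed $K$.

By (I), $n|\int w\,d\nu_\theta|\le CnhW(K/n,h)$. The second sum in (2.7) has modulus at most $Cn|\theta|h^2$, which by (II) is also at most $CnhW(K/n,h)$. On the event $\{\mathcal E_n\subset\Theta\}$ we thus have

$$|T_n|\le CnhW(K/n,h)+O_P(h).$$

Under (1.7), letting $n\to\infty$ and then $K\to\infty$ in (2.8) gives $T_n=o_P(a_n)$.

*Necessity.* Suppose that (1.7) fails. Then, for some $K$ and along a subsequence, there are nonrandom $\theta=\theta(n)\in\Theta$ with

$$nh\,\omega(\nu_\theta,h)\ge ca_n.$$

Replacing $\theta$ by $-\theta$ if necessary, assume that $\theta^te\ge0$. As before, any standard smoother may be used off the subsequence.

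The event that $|X_i^t\theta|\le1$ for all $i\le n$ has probability at least $(1-K/n)^n$. Given this event, the mean of $\theta^tS_n\theta$ is at most $K/(1-K/n)\le2K$ for large $n$. Hence the event

$$\Lambda_n=\{\max_i|X_i^t\theta|\le1,\ \theta^tS_n\theta\le4K,\ S_n\text{ is invertible}\}$$

satisfies $\liminf\Pr(\Lambda_n)\ge\exp(-K)/2$. The sum $\sum_i\psi(X_i^t\theta)w(X_i)$ has mean $n\int w\,d\nu_\theta$ and variance at most $CKh^2$. By (2.7), on $\Lambda_n$,

$$2\sqrt K\,|T_n|\ge\Big|n\int w\,d\nu_\theta+\sum_i\theta^tV(X_i)\beta_0\Big|-O_P(h). \tag{2.9}$$

If $n|\theta|h^2=o(a_n)$ along the subsequence, take the histogram that (III) provides for $\nu_\theta$. Then $n|\int w\,d\nu_\theta|\ge ca_n$, while the sum involving $V$ is $o(a_n)$.

Otherwise $n|\theta|h^2\ge ca_n$ along a further subsequence. Put $v=\theta/|\theta|+e$, and take the standard smoother

$$\delta(x,u)=\tfrac12\varphi_{h/2}(x-u-hv/4)+\tfrac12\varphi_{h/2}(x-u+hv/4).$$

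It has $w=0$ and $V=h^2\{I/(4p+8)+vv^t/16\}$. Since $\theta^te\ge0$, we get $\theta^tV\beta_0\ge|\theta||\beta_0|h^2/16$.

In both cases, (2.9) shows that $|T_n|\ge ca_n$ with probability bounded away from zero along a subsequence. The smoothers used are standard, so both versions of (a) follow.

(b) Sufficiency follows from (IV), since the proof of (a) gives $T_n\to0$ in probability.

For necessity, first take $\delta_n(x,u)=\varphi_s(x-u)$ with $s=\min(h_n,1/n)$. This sequence is admissible, with $U_n=0$ and $T_n\to0$ a.s. By (2.1), $Z_n$ converges in law to $N_p(0,\sigma^2I)$.

We now use a fourth-moment argument like that of Giné, Götze and Mason (1997). Let $\varepsilon=\pm1$ with equal probabilities. When $S_n$ is invertible, $|Z_n|^2$ is a quadratic form in the $\varepsilon_i$ whose matrix is a projection of rank $p$ with diagonal $(H_{ni})$. Consequently

$$E[\,|Z_n|^4\mid X_1,\dots,X_n]=p^2+2p-2\sum_iH_{ni}^2.$$

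The eighth moments of $Z_n$ are bounded by Khinchin's inequality, so $E|Z_n|^4$ tends to the Gaussian value $p^2+2p$. It follows that $E\sum_iH_{ni}^2\to0$, and hence $\max_iH_{ni}\to0$ in probability.

Step (IV) now shows that $T_n\to0$ in probability for every nonrandom admissible sequence. By the proof of (a), this implies (1.7) with $a_n=1$. $\square$
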